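\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Cx}{\mathcal{C}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{The Optimal Modeling and Optimization Trade-off\\ in Non-Convex Meta-learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
MAML models the adaptation step that domain randomized search (DRS, or joint training) leaves out, and it is believed to pay for this with a harder optimization problem. The guarantee of Gao and Sener for MAML requires $O(\epsilon^{-6})$ samples to reach an $\epsilon$-stationary point. We determine the true cost up to constant factors, jointly in $\epsilon$ and the inner learning rate $\alpha$. For non-convex risks with Lipschitz Hessians and oracles of bounded variance, it is $\Theta(\epsilon^{-3}+\alpha^3\epsilon^{-4})$ with stochastic gradients and Hessians, and $\Theta(\epsilon^{-7/2}+\alpha^5\epsilon^{-6})$ with stochastic gradients alone. In each case the first term is the cost of DRS and the second is the price of modeling adaptation. The upper bounds use an unbiased meta-gradient estimator and momentum. The lower bounds hold for all randomized algorithms and use a new hard function built from a binary search tree.
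\end{abstract}

\section{Introduction}

Meta-learning spends data on old tasks in order to save data on new ones. Whether this is worthwhile depends on how much data meta-training itself consumes.

Let tasks $\gamma$ be drawn from a distribution $p(\gamma)$, and let $\R(\theta;\gamma)$ be the risk of the parameter $\theta\in\mathbb{R}^d$ on task $\gamma$. Two standard ways of learning an initialization are to minimize
\begin{equation}\label{eq:obj}
\R^{drs}(\theta)=\E_\gamma[\R(\theta;\gamma)]
\qquad\text{or}\qquad
\R^{maml}(\theta;\alpha)=\E_\gamma[\R(\theta-\alpha\nabla\R(\theta;\gamma);\gamma)].
\end{equation}
The first is domain randomized search (DRS). The second is MAML~\cite{maml}, which anticipates one step of adaptation and equals DRS when $\alpha=0$.

Gao and Sener~\cite{gs} described the choice between them as a trade-off: MAML has the better model and DRS the easier optimization problem. For non-convex risks they supported this by comparing upper bounds for SGD on the two objectives. Such a comparison cannot tell whether the difficulty lies in the objective, the algorithm or the analysis. We therefore ask: \emph{how many samples does the best possible algorithm pay for modeling adaptation?}
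\begin{itemize}
\item We remove the bias term from the MAML guarantee of~\cite{gs}, and give faster algorithms whose cost reduces to that of DRS as $\alpha\to0$ (Section~\ref{sec:upper}).
\item We prove matching lower bounds, with and without Hessians, and find the value of $\alpha$ at which MAML becomes harder than DRS (Section~\ref{sec:lower}).
\end{itemize}

\subsection{Formulation, Prior Bounds and Summary of Results}

Each task has an unbiased gradient oracle $\bg(\theta,\xi;\gamma)$ and an unbiased Hessian oracle $\bh(\theta,\xi;\gamma)$. An algorithm may draw tasks and call the oracles of any drawn task at any point. Every call uses a fresh independent sample $\xi$. Norms are Euclidean or operator norms.

We assume the following for all $\theta$ and $\gamma$.
\textbf{B1$'$:} $\R(\theta;\gamma)\ge0$ and $\R(0;\gamma)\le\Delta$.
\textbf{B2:} $\R(\cdot;\gamma)$ is $L$-Lipschitz and its gradient is $\mu$-Lipschitz.
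\textbf{B3:} $\E_\xi\norm{\bg-\nabla\R}^2\le V^d$ and $\E_\gamma\norm{\nabla\R-\nabla\R^{drs}}^2\le V^t$.
\textbf{B4:} $\nabla^2\R(\cdot;\gamma)$ is $\mu^H$-Lipschitz.
\textbf{B5:} $\E_\xi\norm{\bh-\nabla^2\R}^2\le V^h$.
We also take $\alpha\in[0,1/(6\mu)]$. These are the assumptions of~\cite{gs}, except that their B1 bounds the risks by $\Delta$ everywhere. We use the weaker, standard condition on the initial point.

The seven constants above are arbitrary fixed positive numbers. The letter $C$ and the notation $O,\Omega,\Theta$ hide dependence on them only, and never on $\epsilon$, $\alpha$ or $d$.

Let $\Cx_2(\epsilon,\alpha)$ be the infimum of the numbers $n$ for which some randomized algorithm, on every instance in every dimension, makes at most $n$ calls in expectation and returns $\hat\theta$ with
\[
\E\norm{\nabla\R^{maml}(\hat\theta;\alpha)}\le\epsilon .
\]
Define $\Cx_1(\epsilon,\alpha)$ in the same way with gradient calls only.

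For fixed $\alpha>0$, the analyses of~\cite{fallah,gs} give $O(\epsilon^{-6})$ calls. Rates of $\epsilon^{-4}$ and $\epsilon^{-3}$ are known for nested objectives when the individual sample losses are smooth and one sample can be evaluated at several points (see Section~\ref{sec:related}). The assumptions above provide neither property. Our main result, Theorems~\ref{thm:upper} and~\ref{thm:lower} together, is that for all sufficiently small $\epsilon$ and all $\alpha\in[0,1/(6\mu)]$,
\begin{equation}\label{eq:main}
\boxed{\;\Cx_2(\epsilon,\alpha)=\Theta\Big(\frac1{\epsilon^3}+\frac{\alpha^3}{\epsilon^4}\Big),
\qquad
\Cx_1(\epsilon,\alpha)=\Theta\Big(\frac1{\epsilon^{7/2}}+\frac{\alpha^5}{\epsilon^6}\Big).\;}
\end{equation}
The rates at $\alpha=0$ are those of~\cite{arj20,nigt}.

\section{Trade-off from the Side of Algorithms}\label{sec:upper}

In this section we first remove the bias of the meta-gradient and then reduce its variance. Each occurrence of $\bg(\cdot)$ or $\bh(\cdot)$ denotes a fresh call for the current task. Hessians are used only through products with vectors. The proofs are in Appendix~\ref{app:upper}.

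\subsection{Removing the Bias}

Fix $\theta$ and a task. We build approximations $z_0,z_1,\dots$ of the adapted parameter. Put $z_0=\theta$. For $k\ge1$, form three independent averages of $2^k$ gradient calls at $\theta$, let $m_k$ be one of the two averages that are closest to each other, and put $z_k=\theta-\alpha m_k$.

The increment of level $k\ge0$ is defined as follows. Independently draw $z=z_k$, $z'=z_{k+1}$, a uniform $u\in[0,1]$, and $\tilde z=\theta-\alpha\tilde m$, where $\tilde m$ is a plain average of $2^k$ gradient calls at $\theta$. Let $H_1,H_2,H_3$ be averages of $2^k$ Hessian calls at $z+u(z'-z)$, $z'$ and $z$, respectively. Set
\[
D_k=H_1(z'-z)+H_2(\tilde z-z')+H_3(z-\tilde z).
\]
Finally draw one level $k$ with probability $\pi_k=(1-2^{-3/2})2^{-3k/2}$, compute only that increment, and set
\begin{equation}\label{eq:est}
\delta=-\alpha\,\bh(\theta)\bg(\theta)+D_k/\pi_k,
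\qquad
\bc(\theta)=\delta-\alpha\,\bh(\theta)\big(\bg(\theta)+\delta\big).
\end{equation}

\begin{proposition}\label{prop:est}
For every task, $\bc(\theta)$ uses at most $33$ calls in expectation, and
\[
\E\,\bc(\theta)=\nabla_\theta\big[\R(\theta-\alpha\nabla\R(\theta;\gamma);\gamma)-\R(\theta;\gamma)\big],
\qquad \E\norm{\bc(\theta)}^2\le C\alpha^2 .
\]
\end{proposition}

Thus $\bg+\bc$ is an unbiased meta-gradient with constant cost and variance. This directly improves Theorem~2 of~\cite{gs}. Write $\mu'=\mu+\alpha(2\mu^HL+3\mu^2)$.

\begin{theorem}\label{thm:sgd}
Starting at $\theta^0=0$, run $T^{tr}$ steps of SGD, each averaging $\bg+\bc$ over $M$ fresh tasks. Then run $T^{te}$ steps of SGD on a new task $\gamma$, each averaging $N$ gradient calls. For a suitable common step size,
\[
\E\Big[\sum_{t<T^{tr}}\norm{\nabla\R^{maml}(\theta^t;\alpha)}^2+\sum_{t<T^{te}}\norm{\nabla\R(\theta^{T^{tr}+t};\gamma)}^2\Big]
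\le\sqrt{2(\Delta+\alpha L^2)(C_{tr}T^{tr}+C_{te}T^{te})},
\]
where $C_{tr}=\mu'((1+\alpha\mu)^2L^2+C/M)$ and $C_{te}=\mu(L^2+V^d/N)$.
\end{theorem}

The bound in~\cite{gs} has a square-root term of the same order,\footnote{It is printed there with $0.5$ in place of $2$. Optimizing the step size in their proof gives $2$, which changes no rate.} plus the term $T^{tr}\alpha\mu(1+\alpha\mu)^2L\sqrt{V^d/N}$. That term grows linearly with the length of training, so the inner batch must grow as $\epsilon$ decreases. Without it, $O(\epsilon^{-4})$ calls suffice.

\subsection{Optimal Algorithms}

SGD does not exploit the fact that $\R^{maml}$ is an $O(\alpha)$ perturbation of a function with a Lipschitz Hessian. The next two methods do. Both start at $\theta^{-1}=\theta^0=0$ with all buffers zero, draw a fresh task at each step, and update
\begin{equation}\label{eq:step}
\theta^{t+1}=\theta^t-\eta\,d^t/\norm{d^t},\qquad t=0,\dots,T-1,
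\end{equation}
with no move if $d^t=0$. They return a uniformly chosen $\theta^t$ with $0\le t<T$. Write $v^t=\theta^t-\theta^{t-1}$.

\paragraph{With Hessians.} Let $\bar\theta^t$ be uniform on the segment $[\theta^{t-1},\theta^t]$. Set $d^t=d_0^t+d_1^t$, where
\begin{equation}\label{eq:alg2}
d_0^t=(1-\eta)\big(d_0^{t-1}+\bh(\bar\theta^t)v^t\big)+\eta\,\bg(\theta^t),
\qquad
d_1^t=(1-\eta^{2/3})d_1^{t-1}+\eta^{2/3}\bc(\theta^t).
\end{equation}

\paragraph{Without Hessians.} Let $\bar m$ be an average of $n$ gradient calls at $\theta$, and let $w=\bg(\theta-\alpha\bar m)$. Set
\begin{equation}\label{eq:alg1}
\hat\bg_n(\theta)=w-\sum_{j=1}^n\big[\bg(\theta+\alpha w/n)-\bg(\theta)\big],
\qquad
d^t=(1-\beta)d^{t-1}+\beta\,\hat\bg_n\Big(\theta^t+\frac{1-\beta}\beta v^t\Big).
\end{equation}

\begin{theorem}\label{thm:upper}
Let $0<\epsilon\le1$, and read $\epsilon/\alpha$ as $\infty$ when $\alpha=0$. For \eqref{eq:alg2}, take $\eta=\min\{\epsilon^2,(\epsilon/\alpha)^3\}$. For \eqref{eq:alg1}, take $n=\max\{1,\lceil\alpha^2/\epsilon\rceil\}$, $\beta=\epsilon^2/n$ and $\eta=\beta\min\{\sqrt\epsilon,\epsilon/\alpha\}$. With $T=\lceil1/(\eta\epsilon)\rceil$, both methods satisfy $\E\norm{\nabla\R^{maml}(\hat\theta;\alpha)}\le C\epsilon$. Consequently,
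\[
\Cx_2(\epsilon,\alpha)\le C(\epsilon^{-3}+\alpha^3\epsilon^{-4}),
\qquad
\Cx_1(\epsilon,\alpha)\le C(\epsilon^{-7/2}+\alpha^5\epsilon^{-6}).
\]
\end{theorem}

The factor $\alpha^3$ comes from tracking the correction $\nabla\R^{maml}-\nabla\R^{drs}$ in its own buffer. The estimator of this correction has variance $O(\alpha^2)$, and the correction changes at rate $O(\alpha)$.

\section{Trade-off from the Side of Lower Bounds}\label{sec:lower}

In this section we show that no algorithm improves on Theorem~\ref{thm:upper}, and we discuss what this means for the choice between MAML and DRS. The proof is in Appendix~\ref{app:lower}.

\subsection{Bounds on Optimization Cost}

\begin{theorem}\label{thm:lower}
There are $c,\epsilon_0>0$, depending only on the constants in \textbf{B1$'$} and \textbf{B2--5}, such that for all $0<\epsilon\le\epsilon_0$ and $\alpha\in[0,1/(6\mu)]$,
\[
\Cx_2(\epsilon,\alpha)\ge c(\epsilon^{-3}+\alpha^3\epsilon^{-4}),
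\qquad
\Cx_1(\epsilon,\alpha)\ge c(\epsilon^{-7/2}+\alpha^5\epsilon^{-6}).
\]
The hard instances have at most three equally likely tasks and dimension polynomial in $1/\epsilon$.
\end{theorem}

To motivate the construction, take $\alpha$ constant. The usual hard function for stochastic optimization is a chain of $\epsilon^{-2}$ hidden directions, with third derivatives of order $1/\epsilon$~\cite{carmon,arj23}. B4 forbids using it as a risk. However, $\R^{maml}$ contains a derivative of the risk. So we write $\theta=(x,s)$ with $s$ scalar, and try to make $\partial_s\R(x,0)$ hard instead.

This is a strong restriction. By B4, for every $s>0$ the function $\partial_s\R(x,0)$ is uniformly within $O(s^2)$ of $(\R(x,s)-\R(x,-s))/(2s)$, whose Hessian is $O(1/s)$-Lipschitz. The hard function must therefore have smooth approximations at every scale, with constants independent of the dimension.

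We obtain one by replacing the chain with a smoothed binary search for the next hidden direction. At any point only one branch of the search tree is active. Level $k$ has amplitude $O(2^k\epsilon^2)$ and varies on the length scale $2^{k/2}\epsilon$, so dropping the low levels gives the required approximations. Only the leaves reveal new directions. They contribute $O(\epsilon)$ to the Hessian of the risk and $O(\epsilon^2)$ to its gradient. An oracle of bounded variance therefore needs to show them only with probability $\epsilon^2$ or $\epsilon^4$, respectively.

\subsection{The Price of Modeling}

Following~\cite{gs}, call the infima $\Lambda^{drs}$ and $\Lambda^{maml}(\alpha)$ of the objectives \eqref{eq:obj} the modeling errors. Lemma~\ref{lem:split} gives
\[
0\le\Lambda^{drs}-\Lambda^{maml}(\alpha)\le\alpha L^2,
\qquad
\norm{\nabla\R^{maml}-\nabla\R^{drs}}\le2\alpha\mu L .
\]
Together with \eqref{eq:main}, this gives three regimes when Hessians are available. If $\alpha\lesssim\epsilon$, DRS already finds an $O(\epsilon)$-stationary point of the MAML objective. If $\epsilon\lesssim\alpha\lesssim\epsilon^{1/3}$, optimizing the MAML objective costs only a constant factor more than DRS in the worst case. If $\alpha\gg\epsilon^{1/3}$, every algorithm pays an extra factor of order $\alpha^3/\epsilon$. Without Hessians, the last threshold drops to $\epsilon^{1/2}$.

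For fixed $\alpha>0$, Hessian-vector products save a factor $\epsilon^{-2}$ for MAML, compared with $\epsilon^{-1/2}$ for DRS. In this oracle model, no Hessian-free variant of MAML can match the best second-order method.

\section{Related Work}\label{sec:related}

Fallah et al.~\cite{fallah} prove $O(\epsilon^{-6})$ bounds for MAML and for a finite-difference variant, on which $\hat\bg_n$ is modeled. Gao and Sener~\cite{gs} combine their analysis with meta-testing, and the proof of Theorem~\ref{thm:sgd} follows that two-stage argument. Ji et al.~\cite{ji} treat several inner steps. Beikmohammadi et al.~\cite{beik} use a second-order expansion to bound the inner-loop bias in meta-reinforcement learning by $O(1/n)$; we use the same idea for $\hat\bg_n$. For gradient-only methods at fixed $\alpha$, the exponent $6$ in the upper bound is therefore not new. Our contributions in that case are the dependence on $\alpha$ and the lower bound.

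Hu et al.~\cite{hu20} view MAML as conditional stochastic optimization. They obtain $O(\epsilon^{-5})$ with variance reduction, and prove lower bounds for an abstract biased oracle. Extrapolation~\cite{he} and multilevel Monte Carlo~\cite{goda,hu24,sen} improve the upper bounds, the latter to $\epsilon^{-4}$ and, with variance reduction, to $\epsilon^{-3}$ up to logarithmic factors. These methods evaluate one smooth sample loss at several points. Theorem~\ref{thm:sgd} reaches $\epsilon^{-4}$ without this, and Theorem~\ref{thm:lower} shows that $\epsilon^{-3}$ is then impossible for fixed $\alpha>0$.

Our estimator combines randomized telescoping~\cite{bg}, a median-of-means selection rule~\cite{hs}, and the estimation of gradient differences by Hessian-vector products~\cite{arj20}. Normalized momentum and the extrapolated query in \eqref{eq:alg1} are due to Cutkosky and Mehta~\cite{nigt}. The buffer $d_0^t$ is the Hessian-corrected momentum of~\cite{tran,sharp}.

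Hidden directions, random rotations and Bernoulli oracles come from~\cite{carmon,arj23}. The lower bounds $\epsilon^{-3}$ and $\epsilon^{-7/2}$ are due to Arjevani et al.~\cite{arj20}, who prove them formally for zero-respecting algorithms; we rederive them in our model.

The closest lower bounds are the $\Omega(\epsilon^{-6})$ results for first-order bilevel optimization with a strongly convex inner problem. Kwon et al.~\cite{kwon} prove one for a locally unbiased oracle, and Gu et al.~\cite{gu} and Pan and Yang~\cite{pan} for the standard oracle. As in these works, we couple the informative term to an auxiliary scalar. The constructions in~\cite{gu,pan} keep the rest of the chain in the outer loss, which needs only a Lipschitz gradient. They do not apply to \eqref{eq:obj}, where a single risk satisfying B4 serves at both levels. The search tree overcomes this obstacle. To our knowledge, Theorem~\ref{thm:lower} is the first algorithm-independent separation between the non-convex oracle complexities of MAML and DRS.

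\section{Conclusion}

Modeling one step of adaptation adds $\alpha^3\epsilon^{-4}$ to the order of the sample complexity of joint training, or $\alpha^5\epsilon^{-6}$ without Hessians. The gap suggested by Gao and Sener is therefore real. With their oracles and fixed $\alpha$, it is a factor $1/\epsilon$.

The results have three limitations. The upper bounds hold in particular for uniformly bounded risks, but our hard instances grow linearly at infinity, so the lower bounds are proved under B1$'$ and not under B1. The estimator \eqref{eq:est} uses a number of samples per task that is bounded only in expectation. Finally, we have not determined the dependence on the seven regularity constants. That dependence, and the case of several inner steps, are natural next questions.

\section*{Broader Impact}

This work is theoretical. It may help in judging when meta-training is worth its data and computation, but its bounds are worst-case and do not predict performance on a particular benchmark.

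\appendix

\section{Postponed Proofs from Section~\ref{sec:upper}}\label{app:upper}

\subsection{Preliminary Lemmas}

Write $F=\R^{maml}(\cdot;\alpha)$, $F_0=\R^{drs}$ and $F_1=F-F_0$. When a task is fixed we omit $\gamma$ and put $\theta^+=\theta-\alpha\nabla\R(\theta)$. The meta-gradient of the task is $(I-\alpha\nabla^2\R(\theta))\nabla\R(\theta^+)$. By B4,
\begin{equation}\label{eq:taylor}
\norm{\nabla\R(\theta+v)-\nabla\R(\theta)-\nabla^2\R(\theta)v}\le\tfrac12\mu^H\norm v^2,
\end{equation}
and the same holds for $F_0$. For a fixed vector $v$, we have $\E\norm{\bh v}^2\le(\mu^2+V^h)\norm v^2$. Also $\E\norm\bg^2\le L^2+V^d$.

\begin{lemma}\label{lem:split}
We have $-\alpha L^2\le F_1\le0$ and $\norm{\nabla F_1}\le2\alpha\mu L$. The map $\nabla F_1$ is $\alpha(2\mu^HL+3\mu^2)$-Lipschitz. In particular, $F(0)\le\Delta$ and $\nabla F$ is $\mu'$-Lipschitz.
\end{lemma}
\begin{proof}
It suffices to consider one task. A gradient step with $\alpha\le1/\mu$ does not increase the risk, and $\norm{\theta^+-\theta}\le\alpha L$. This bounds $F_1$. Its gradient is
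\[
\big[\nabla\R(\theta^+)-\nabla\R(\theta)\big]-\alpha\nabla^2\R(\theta)\nabla\R(\theta^+),
\]
and each of the two terms has norm at most $\alpha\mu L$. The bracket has Jacobian $\nabla^2\R(\theta^+)(I-\alpha\nabla^2\R(\theta))-\nabla^2\R(\theta)$, of norm at most $\alpha(\mu^HL+\mu^2)$. The other term is $\alpha(\mu^HL+\mu^2(1+\alpha\mu))$-Lipschitz.
\end{proof}

The next lemma is the standard analysis of normalized momentum~\cite{nigt}.

\begin{lemma}\label{lem:mom}
(a) The iterates \eqref{eq:step} satisfy
\[
\E\norm{\nabla F(\hat\theta)}\le\frac{\Delta}{\eta T}+\frac{\mu'\eta}2+\frac2T\sum_{t=0}^{T-1}\E\norm{d^t-\nabla F(\theta^t)} .
\]
(b) Let $e^t=(1-\beta)e^{t-1}+X^t+Y^t$ with $0<\beta\le1$ and $\norm{e^{-1}}\le C$. Suppose that the $X^t$ are martingale differences with $\E\norm{X^t}^2\le x^2$, and that $\norm{Y^t}\le y$. Then
\[
\frac1T\sum_{t=0}^{T-1}\E\norm{e^t}\le\frac C{\beta T}+\frac x{\sqrt\beta}+\frac y\beta .
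\]
\end{lemma}
\begin{proof}
(a) We have $\langle\nabla F,d/\norm d\rangle\ge\norm{\nabla F}-2\norm{d-\nabla F}$, also for $d=0$ if the left side is read as zero. Insert this into the descent inequality for $F$, sum over $t$, and use $F\ge0$.

(b) Unroll the recursion. Use the orthogonality of the $X^t$ and $\sum_{j\ge0}(1-\beta)^{2j}\le\sum_{j\ge0}(1-\beta)^j=1/\beta$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:est}}

\begin{proof}
\emph{Accuracy of $z_k$.} Let $e_1,e_2,e_3$ be the distances of the three averages from $\nabla\R(\theta)$, and let $e_*$ be their median. The closest two averages are within $2e_*$ of each other, and one of them has error at most $e_*$. Hence $\norm{m_k-\nabla\R(\theta)}\le3e_*$. Since $e_*^4\le\sum_{i<j}e_i^2e_j^2$, independence gives $\E e_*^4\le3(V^d2^{-k})^2$. Together with $\norm{z_0-\theta^+}\le\alpha L$, this yields
\begin{equation}\label{eq:fourth}
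\E\norm{z_k-\theta^+}^4\le C\alpha^44^{-k}\qquad(k\ge0).
\end{equation}

\emph{Size of $D_k$.} Let $e=\norm{z-\theta^+}+\norm{z'-\theta^+}$ and $\tilde e=\norm{\tilde z-\theta^+}$. They are independent, and $\E\tilde e^2\le\alpha^2V^d2^{-k}$. The three vectors multiplied by $H_1,H_2,H_3$ sum to zero, so we may subtract $\nabla^2\R(\theta^+)$ from every $H_i$. Each vector has norm at most $e+\tilde e$, and each Hessian is queried within distance $e$ of $\theta^+$. By B4, B5 and \eqref{eq:fourth},
\begin{equation}\label{eq:Dk}
\E\norm{D_k}^2\le9\,\E\big[(V^h2^{-k}+(\mu^H)^2e^2)(e+\tilde e)^2\big]\le C\alpha^24^{-k}.
\end{equation}

\emph{Mean.} Put $Q(z)=\nabla\R(z)+\nabla^2\R(z)(\theta^+-z)$. Given $z$ and $z'$, the mean of $H_1(z'-z)$ is $\nabla\R(z')-\nabla\R(z)$, and the mean of $\tilde z$ is $\theta^+$. Therefore $\E D_k=\E Q(z_{k+1})-\E Q(z_k)$. By \eqref{eq:taylor} and \eqref{eq:fourth}, $\E Q(z_k)\to\nabla\R(\theta^+)$. By \eqref{eq:Dk}, $\sum_k\E\norm{D_k}<\infty$. Telescoping gives
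\[
\E\delta=-\alpha\nabla^2\R(\theta)\nabla\R(\theta)+\nabla\R(\theta^+)-Q(\theta)=\nabla\R(\theta^+)-\nabla\R(\theta).
\]
The remaining calls in \eqref{eq:est} are independent, so $\E\bc=\E\delta-\alpha\nabla^2\R(\theta)\nabla\R(\theta^+)$, as claimed.

\emph{Second moment and cost.} By \eqref{eq:Dk}, $\E\norm\delta^2\le C\alpha^2(1+\sum_k4^{-k}/\pi_k)\le C\alpha^2$. Hence $\E\norm\bc^2\le C\alpha^2$. Level $k$ uses at most $13\cdot2^k$ calls, and $4+13\sum_k2^k\pi_k<33$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sgd}}

\begin{proof}
By Proposition~\ref{prop:est}, the training direction is unbiased for $\nabla F$ and has second moment at most $(1+\alpha\mu)^2L^2+C/M$. The test direction is unbiased and has second moment at most $L^2+V^d/N$. Let $\Sigma$ be the left side of the claim and $\eta$ the step size. Summing the descent inequalities over both stages and using $\R\ge0$ gives
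\[
\eta\Sigma\le F(0)+\E\big[F_0(\theta^{T^{tr}})-F(\theta^{T^{tr}})\big]+\frac{\eta^2}2(C_{tr}T^{tr}+C_{te}T^{te}).
\]
By Lemma~\ref{lem:split}, the first two terms total at most $\Delta+\alpha L^2$. Divide by $\eta$ and minimize over $\eta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
Every momentum parameter below is at least $\eta$. So the terms $\Delta/(\eta T)$, $\mu'\eta/2$ and $C/(\beta T)$ in Lemma~\ref{lem:mom} are all $O(\epsilon)$. We bound the other terms.

\emph{With Hessians.} Given the past, $\bh(\bar\theta^t)v^t$ has mean $\nabla F_0(\theta^t)-\nabla F_0(\theta^{t-1})$ and second moment at most $C\eta^2$. So $d_0^t-\nabla F_0(\theta^t)$ satisfies Lemma~\ref{lem:mom}(b) with $\beta=\eta$, $x=C\eta$ and $y=0$. By Proposition~\ref{prop:est} and Lemma~\ref{lem:split}, $d_1^t-\nabla F_1(\theta^t)$ satisfies it with $\beta=\eta^{2/3}$, $x=C\alpha\beta$ and $y=C\alpha\eta$. Thus
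\[
\E\norm{\nabla F(\hat\theta)}\le C(\epsilon+\sqrt\eta+\alpha\eta^{1/3})\le C\epsilon .
\]
The expected number of calls is $O(T)=O(\epsilon^{-3}+\alpha^3\epsilon^{-4})$.

\emph{Without Hessians.} Fix the task. Expanding at $\theta^+$ with \eqref{eq:taylor} gives $\norm{\E w-\nabla\R(\theta^+)}\le\mu^H\alpha^2V^d/(2n)$. Given $w$, the mean of $\hat\bg_n(\theta)$ is
\[
w-n\big[\nabla\R(\theta+\alpha w/n)-\nabla\R(\theta)\big].
\]
This vector has norm at most $(1+\alpha\mu)\norm w$ and is within $\mu^H\alpha^2\norm w^2/(2n)$ of $(I-\alpha\nabla^2\R(\theta))w$. The conditional variance is at most $2nV^d$. Averaging over $w$ and the task,
\[
\norm{\E\hat\bg_n(\theta)-\nabla F(\theta)}\le C\alpha^2/n,\qquad\E\norm{\hat\bg_n(\theta)}^2\le Cn .
\]

Let $\tilde\theta^t=\theta^t+(1-\beta)v^t/\beta$, so that $\theta^t=(1-\beta)\theta^{t-1}+\beta\tilde\theta^t$. Consider
\[
(1-\beta)\nabla F(\theta^{t-1})+\beta\nabla F(\tilde\theta^t)-\nabla F(\theta^t).
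\]
The contribution of $F_0$ has norm at most $C\eta^2/\beta$ by \eqref{eq:taylor}, because the linear terms cancel. The contribution of $F_1$ has norm at most $C\alpha\eta$ by Lemma~\ref{lem:split}. So $d^t-\nabla F(\theta^t)$ satisfies Lemma~\ref{lem:mom}(b) with $x=C\beta\sqrt n$ and $y=C(\beta\alpha^2/n+\eta^2/\beta+\alpha\eta)$. Thus
\[
\E\norm{\nabla F(\hat\theta)}\le C\Big(\epsilon+\sqrt{n\beta}+\frac{\alpha^2}n+\frac{\eta^2}{\beta^2}+\frac{\alpha\eta}\beta\Big)\le C\epsilon .
\]
The number of calls is $(3n+1)T\le Cn^2\epsilon^{-3}\max\{\epsilon^{-1/2},\alpha/\epsilon\}$. This is $O(\epsilon^{-7/2})$ if $\alpha^2\le\epsilon$, and $O(\alpha^5\epsilon^{-6})$ otherwise.

Replacing $\epsilon$ by $\epsilon/C$ gives the bounds on $\Cx_2$ and $\Cx_1$.
\end{proof}

\section{Postponed Proofs from Section~\ref{sec:lower}}\label{app:lower}

We construct the search tree, hide it in a random subspace, and then turn it into task risks. In this appendix $T=2^K$, with $K\ge1$, is the number of hidden directions, and $\sigma_k=2^{k/2}$. No constant depends on $K$ or $d$.

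\subsection{The Search Tree}

Fix bounded, nonnegative $C^\infty$ functions on $\mathbb R$ with compactly supported derivatives, such that:
\begin{itemize}
\item $a$ is nondecreasing, $a=0$ on $(-\infty,1]$ and $a=1$ on $[2,\infty)$; we put $b(t)=a(t-2)$;
\item $\psi_0$ is nondecreasing, $\psi_0'\ge1$ on $[-2,4]$ and $\psi_0'=0$ on $[5,\infty)$;
\item $\psi_1$ is nondecreasing, $\psi_1=0$ on $(-\infty,\frac12]$, $\psi_1'\ge1$ on $[1,4]$ and $\psi_1'=0$ on $[5,\infty)$;
\item $\psi_2$ is nonincreasing and $\psi_2'\le-1$ on $[1,21^6]$.
\end{itemize}

A \emph{block} of level $k$ is a set $B=\{(j-1)2^k+1,\dots,j2^k\}\subseteq\{1,\dots,T\}$. Its last index is $r=r(B)$. For $k\ge1$, its left and right halves are $B^-$ and $B^+$, and its middle index is $m=m(B)=r(B^-)$. Distinct blocks have distinct middle indices. For $z\in\mathbb R^T$, put
\[
q_B(z)=\sigma_k^{-6}\sum_{i\in B}(-1-z_i)_+^6,
\qquad
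c_B(z)=\sigma_k^{5/3}\psi_2(q_B(z))+
\begin{cases}
\psi_0(z_r),&k=0,\\
\sigma_k\psi_1(z_m/\sigma_k)+\sigma_k\psi_1(z_r/\sigma_k),&k\ge1.
\end{cases}
\]
Every summand of $c_B$ is nondecreasing in every coordinate. Choose a constant $A_0$ with $c_B\le A_0\sigma_k^{5/3}$ for all $B$, and let $A_k=2A_{k-1}+A_0\sigma_k^{5/3}$. Then $A_k=A_02^k\sum_{j=0}^k2^{-j/6}\le C\sigma_k^2$.

Define $\Gamma_B=c_B$ at level $0$, and at level $k\ge1$,
\begin{equation}\label{eq:tree}
\Gamma_B=c_B+a(z_m/\sigma_k)A_{k-1}+\big(1-a(z_m/\sigma_k)\big)\Gamma_{B^-}+b(z_m/\sigma_k)\Gamma_{B^+}.
\end{equation}
By induction, $0\le\Gamma_B\le A_k$. As $z_m$ grows, the left half is first replaced by its upper bound, and only then is the right half switched on. Let $\Gamma$ be the function of the root block $\{1,\dots,T\}$.

Give the root weight $1$, and put $w_{B^-}=(1-a(z_m/\sigma_k))w_B$ and $w_{B^+}=b(z_m/\sigma_k)w_B$. Unrolling \eqref{eq:tree} gives
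\[
\Gamma=\sum_{k=0}^K\Gamma_k,\qquad
\Gamma_k=\sum_{B\text{ of level }k}w_B\big(c_B+A_{k-1}a(z_m/\sigma_k)\big)\ge0,
\]
where the second summand is omitted for $k=0$.

Call $B$ \emph{active} at $z$ if $z$ lies in the closed support of $w_B$. The closed supports of $1-a$ and $b$ are disjoint. Hence the active blocks form a single path starting at the root, and all other weights vanish near $z$.

\begin{lemma}\label{lem:smooth}
For $0\le j\le4$ we have $\norm{\nabla^j\Gamma_k}\le C\sigma_k^{2-j}$. Moreover, $\sum_k|\nabla^2\Gamma_k(z)[v,v]|\le C\norm v^2$ for all $z$ and $v$.
\end{lemma}
\begin{proof}
Let $B$ have level $k$. Where $q_B\le C$, we have $\norm{\nabla^jq_B}\le C\sigma_k^{-j}$ for $1\le j\le4$. For $j=1$ this follows from $\norm\cdot_{10}\le\norm\cdot_6$. For $j\ge2$ the derivative is a diagonal tensor with entries at most $C\sigma_k^{-j}$ in absolute value. Since $\psi_2'$ has compact support, $\norm{\nabla^jc_B}\le C\sigma_k^{5/3-j}$ everywhere.

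Near $z$, the function $\Gamma_k$ is either zero or the term of one active block $B$. Let $m_l$ be the middle index of the active block of level $l$. The weight $w_B$ is a product of $[0,1]$-valued functions of $z_{m_l}/\sigma_l$, one for each $l>k$. The product rule gives
\[
|\nabla^jw_B[v,\dots,v]|\le C\Big(\sum_{l>k}|v_{m_l}|/\sigma_l\Big)^j\le C\sigma_k^{-j}\norm v^j .
\]
The same holds for $w_B\,a(z_m/\sigma_k)$, with the sum over $l\ge k$. This proves the first claim. It also gives
\[
|\nabla^2\Gamma_k[v,v]|\le C\sigma_k^{-1/3}\norm v^2+C\Big(\sum_{l\ge\max\{k,1\}}2^{-(l-k)/2}|v_{m_l}|\Big)^2
\]
at each active level. Sum over $k$. The first terms form a geometric series. By Young's convolution inequality, the second terms total at most $C\sum_lv_{m_l}^2\le C\norm v^2$.
\end{proof}

\begin{lemma}\label{lem:slope}
(a) If $\norm z\le21\sigma_K$ and $z_T\le4$, then $\norm{\nabla\Gamma(z)}\ge1$.

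(b) For every $z$, we have $\langle z,\nabla\Gamma(z)\rangle\le10\sigma_K\norm{\nabla\Gamma(z)}$.
\end{lemma}
\begin{proof}
Differentiating \eqref{eq:tree}, with $e_m$ the $m$th basis vector,
\[
\nabla\Gamma_B=\nabla c_B+(1-a)\nabla\Gamma_{B^-}+b\nabla\Gamma_{B^+}
+\sigma_k^{-1}\big[a'\cdot(A_{k-1}-\Gamma_{B^-})+b'\cdot\Gamma_{B^+}\big]e_m .
\]
The bracket is nonnegative. So $\nabla\Gamma\ge\sum_Bw_B\nabla c_B\ge0$ in every coordinate.

(a) It suffices to find a block of weight $1$ for which some summand of $c_B$ has gradient norm at least $1$. Start at the root. At a block of level $k\ge1$, if $z_m\in[\sigma_k,4\sigma_k]$, the summand $\sigma_k\psi_1(z_m/\sigma_k)$ will do. Otherwise move to $B^-$ if $z_m<\sigma_k$, and to $B^+$ if $z_m>4\sigma_k$. The new block has weight $1$. We may thus assume that we obtain blocks $\{i\}=B_0\subset\dots\subset B_K$, all of weight $1$. There are three cases.

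If $z_i\in[-2,4]$, use $\psi_0(z_i)$.

If $z_i>4$, then $i<T$. Let $k$ be the least level with $r(B_k)\ne i$. Then $i=m(B_k)$ and we moved left at $B_k$, so $z_i<\sigma_k$. Choose $j$ with $\sigma_j\le z_i<\sigma_{j+1}$. Then $1\le j<k$ and $i=r(B_j)$. Use the summand $\sigma_j\psi_1(z_i/\sigma_j)$ of $c_{B_j}$.

If $z_i<-2$, then $q_{B_0}>1$. Also $q_{B_K}\le21^6$ and $q_{B_{k+1}}\ge q_{B_k}/8$. So the least $k$ with $q_{B_k}\le21^6$ has $q_{B_k}\ge1$. Let $v=((-1-z_l)_+)_{l\in B_k}$. It has $2^k$ entries, so H\"older's inequality gives $\norm v_{10}^5\ge\sigma_k^{-2/3}\norm v_6^5$. Therefore
\[
\norm{\nabla(\sigma_k^{5/3}\psi_2\circ q_{B_k})}\ge6\sigma_k^{5/3-6}\norm v_{10}^5\ge6\,q_{B_k}^{5/6}\ge1 .
\]

(b) Since $\nabla\Gamma\ge0$, we may discard the negative coordinates of $z$. If $z_i>0$ and $\partial_i\Gamma(z)\ne0$, then $i$ is the middle or last index of an active block of some level $k$ with $z_i\le5\sigma_k$. These coordinates have total square at most $\sum_{k\le K}50\cdot2^k\le100\sigma_K^2$. Apply the Cauchy--Schwarz inequality.
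\end{proof}

\subsection{Hiding the Tree}

Let $U\in\mathbb R^{d\times T}$ have orthonormal columns $u_1,\dots,u_T$. For $y\in\mathbb R^d$, define
\[
\chi(y)=1-a(\norm y/\sigma_K-20),\qquad P(y)=\sigma_K\int_0^{\norm y/\sigma_K}a(t-19)\,dt,
\]
\[
f_k(y)=-\chi(y)\Gamma_k(U^\top y),\qquad f=A_K+P+\sum_{k=0}^Kf_k .
\]
The penalty $P$ vanishes for $\norm y\le20\sigma_K$ and has radial slope $1$ for $\norm y\ge21\sigma_K$. The cutoff $\chi$ is $1$ for $\norm y\le21\sigma_K$ and $0$ for $\norm y\ge22\sigma_K$. For $1\le j\le4$ we have $\norm{\nabla^jP}\le C\sigma_K^{1-j}$ and $\norm{\nabla^j\chi}\le C\sigma_K^{-j}$.

Let $U^{(t)}$ be $U$ with all columns after the $t$th replaced by zero, so $U^{(t)}=U$ for $t\ge T$. Define the open sets
\[
Z_t(\rho)=\{y:\norm y>\rho\sigma_K\}\cup\{y:|\langle u_i,y\rangle|<\tfrac12\text{ for all }t<i\le T\}.
\]

\begin{lemma}\label{lem:f}
(a) We have $f_k\le0\le f$ and $f(0)\le A_K\le CT$. The bounds of Lemma~\ref{lem:smooth} hold with $f_k$ in place of $\Gamma_k$.

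(b) $\norm{\nabla f}\ge\frac12$ on $Z_{T-1}(22)$.

(c) On $Z_t(22)$, replacing $U$ by $U^{(t')}$ leaves $f_1,\dots,f_K$ unchanged if $t'\ge t$. It leaves $f_0$ unchanged if $t'\ge t+1$.
\end{lemma}
\begin{proof}
(a) Use $0\le\Gamma\le A_K$ and the product rule. The additional terms in $\nabla^2f_k$ have norm at most $C\sigma_k/\sigma_K$, which is summable over $k\le K$.

(b) Write $\nabla f(y)=\nu\,y/\norm y-v$, where $v=\chi(y)U\nabla\Gamma(U^\top y)$. Here $\nu\ge0$; the first term vanishes for $\norm y\le20\sigma_K$; and $\nu\ge1$ for $\norm y\ge21\sigma_K$. Whenever $\nu>0$, Lemma~\ref{lem:slope}(b) gives $\langle y/\norm y,v\rangle\le\norm v/2$. Hence
\[
\norm{\nabla f(y)}^2\ge\nu^2-\nu\norm v+\norm v^2\ge\tfrac34\max\{\nu,\norm v\}^2 .
\]
If $\norm y\ge21\sigma_K$, then $\nu\ge1$. Otherwise $\chi(y)=1$ and $\langle u_T,y\rangle<\frac12$, so $\norm v\ge1$ by Lemma~\ref{lem:slope}(a).

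(c) If $\norm y>22\sigma_K$, all $f_k$ vanish. Otherwise $z=U^\top y$ has $|z_i|<\frac12$ for all $i>t$. On this interval $a(z_i/\sigma_k)$, $b(z_i/\sigma_k)$, $\psi_1(z_i/\sigma_k)$ and $(-1-z_i)_+$ are all zero. So such a coordinate enters only through the term $w_{\{i\}}\psi_0(z_i)$ of $\Gamma_0$. For $i\ge t+2$, the smallest block containing $i-1$ and $i$ contributes a factor $b(z_{i-1}/\sigma_k)=0$ to $w_{\{i\}}$.
\end{proof}

The next lemma is a version of the random rotation argument of~\cite{carmon,arj23}.

\begin{lemma}\label{lem:hide}
Consider instances indexed by $U$, with a task distribution that does not depend on $U$ and a fixed map $\theta\mapsto y(\theta)\in\mathbb R^d$. Each call draws $\xi\sim\mathrm{Bernoulli}(p)$. Suppose that the formulas for the answers are also defined for the matrices $U^{(t)}$, and that:
\begin{itemize}
\item[(H1)] if $y(\theta)\in Z_t(23)$, the answer at $\theta$ is unchanged when $U$ is replaced by $U^{(t+\xi)}$;
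\item[(H2)] if $y(\theta)\in Z_{T-1}(23)$, then $\norm{\nabla\R^{maml}(\theta;\alpha)}\ge4\epsilon$.
\end{itemize}
If $d\ge CT^3/p$, then any algorithm with $\E\norm{\nabla\R^{maml}(\hat\theta;\alpha)}\le\epsilon$ for all $U$ makes more than $T/(32p)$ calls in expectation for some $U$.
\end{lemma}
\begin{proof}
Suppose not, and draw $U$ uniformly. Let $n=\lfloor T/(8p)\rfloor$ and $t_j=\xi_1+\dots+\xi_j$. Alongside the real run, consider a simulated run with the same randomness, limited to $n$ calls, in which call $j$ is answered using $U^{(t_j)}$.

Condition on the $\xi$'s, the task draws and the algorithm's randomness. The query or output produced after $j$ simulated calls then depends only on $U^{(t_j)}$. Given this matrix, each remaining column is uniform on the unit sphere of a subspace of dimension at least $d-T$. If the point has $\norm y\le23\sigma_K$, then $\E\langle u_i,y\rangle^2\le23^2T/(d-T)$ for each $i>t_j$. By Chebyshev's inequality, $y\notin Z_{t_j}(23)$ with probability at most $4\cdot23^2T^2/(d-T)$.

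By the choice of $d$, with probability at least $7/8$ this happens for no $j\le n$. In that event, (H1) and induction show that the two runs agree through the first $n$ calls. By Markov's inequality, $t_n\ge T$ with probability at most $1/8$, and the real run makes more than $n$ calls with probability at most $1/4$. So with probability at least $1/2$ the real output has $y(\hat\theta)\in Z_{T-1}(23)$. By (H2), its expected gradient norm is at least $2\epsilon$, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}: the Terms without $\alpha$}

We use the scalings of~\cite{arj20}. Take a single task with risk $\R(\theta)=12\epsilon\lambda f(\theta/\lambda)$, and let $y(\theta)=\theta/\lambda$. The oracles return the derivatives of this function with $f_0$ replaced by $(\xi/p)f_0$, so they are unbiased. Let $T$ be the largest power of two not exceeding $c_1/(\epsilon\lambda)$, where the constant $c_1>0$ is small enough that $\R(0)\le\Delta$. By Lemma~\ref{lem:f}(a),
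\[
\norm{\nabla\R}\le C\sqrt{\epsilon/\lambda},\qquad\norm{\nabla^2\R}\le C\epsilon/\lambda,\qquad\norm{\nabla^3\R}\le C\epsilon/\lambda^2 .
\]
The gradient and Hessian variances are at most $C\epsilon^2/p$ and $C\epsilon^2/(\lambda^2p)$. Lemma~\ref{lem:f}(c) gives (H1). For (H2), Lemma~\ref{lem:f}(b) gives
\[
\norm{\nabla\R^{maml}(\theta;\alpha)}\ge(1-\alpha\mu)\norm{\nabla\R(\theta^+)}\ge(1-\alpha\mu)^2\norm{\nabla\R(\theta)}\ge\tfrac{25}{36}\cdot6\epsilon\ge4\epsilon .
\]

Take $p=C_1\epsilon^2$ for a large constant $C_1$. For $\Cx_2$, take $\lambda=1$. For $\Cx_1$, take $\lambda=C_1\sqrt\epsilon$ and make the unused Hessian oracle exact. For small $\epsilon$, all assumptions hold, $p\le1$ and $T\ge2$. Lemma~\ref{lem:hide} gives
\begin{equation}\label{eq:base}
\Cx_2(\epsilon,\alpha)=\Omega(\epsilon^{-3}),\qquad\Cx_1(\epsilon,\alpha)=\Omega(\epsilon^{-7/2}).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:lower}: the Terms with $\alpha$}

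\paragraph{Parameters.}
We choose a sufficiently small constant $\kappa>0$, and then a constant $\zeta>0$ sufficiently small compared with $\kappa$. In this subsection $C$ does not depend on $\kappa$ or $\zeta$. Since $\alpha\le1/(6\mu)$, all smallness conditions below can be met uniformly in $\alpha$. In particular, we require $\alpha\kappa\le\frac12$ and $\alpha\kappa\sup a'\le1$.

If $\alpha^2<480\epsilon/(\kappa^2\zeta)$, then $\alpha^3\epsilon^{-4}=O(\epsilon^{-5/2})$ and $\alpha^5\epsilon^{-6}=O(\epsilon^{-7/2})$, so \eqref{eq:base} proves the theorem. Otherwise
\[
\lambda:=\frac{48\epsilon}{\alpha\kappa\zeta}\le\frac{\alpha\kappa}{10}.
\]
Let $J\ge0$ be the largest integer with $\lambda\sigma_J\le\alpha\kappa/10$, and put $\varrho=\lambda\sigma_J$. Then $\alpha\kappa/15<\varrho\le\alpha\kappa/10$. Let $K$ be the largest integer with $\alpha\lambda^22^K\le1$. For small $\kappa$ we have $\alpha\varrho^2\le\frac12$, so $K>J$. Also $T>1/(2\alpha\lambda^2)$.

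\paragraph{Coarse and fine levels.}
Fix a $C^\infty$ function $\omega$ with $\omega(\tau)=\tau$ for $|\tau|\le1$ and $\omega(\tau)=0$ for $|\tau|\ge2$. Define
\[
G=A_K+P+\sum_{k>J}f_k,\qquad
\Phi(y)=y-\alpha^2\kappa\zeta\nabla G(y),\qquad
W(y,\tau)=\sum_{k\le J}\sigma_k\,\omega(\tau/\sigma_k)f_k(y).
\]
By Lemma~\ref{lem:f}(a), $G\ge f\ge0$, $G(0)\le CT$, $\norm{\nabla G}\le C\sigma_K$, and $\norm{\nabla^jG}\le C\sigma_J^{2-j}$ for $j=2,3,4$. Hence
\begin{equation}\label{eq:Phi}
\norm{D\Phi-I}\le\tfrac12,\qquad\norm{D^j\Phi}\le C\sigma_J^{1-j}\quad(j=1,2,3).
\end{equation}
The function $W$ satisfies
\begin{equation}\label{eq:W}
W=0\ \text{ for }|\tau|\ge2\sigma_J,\qquad
\partial_\tau W=f-G\ \text{ for }|\tau|\le1,\qquad
|\partial_\tau^2W|\le C|\tau| .
\end{equation}
For the last bound, only levels with $\sigma_k\le|\tau|$ contribute, and each contributes at most $C\sigma_k$.

We claim that the joint derivatives of $W$ of order $j\le3$ have norm at most $C\sigma_J^{3-j}$. For $j\le2$, sum the bounds $C\sigma_k^{3-j}$ on the individual terms. For $j=3$ there are three cases.
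\begin{itemize}
\item In $\partial_\tau^3W$ and $\partial_\tau^2\nabla_yW$, only levels with $\sigma_k\le|\tau|\le2\sigma_k$ contribute. There are at most three, and each contributes at most $C$.
\item The matrix $\partial_\tau\nabla_y^2W=\sum_{k\le J}\omega'(\tau/\sigma_k)\nabla^2f_k$ has norm at most $C$, because $\sum_k|\nabla^2f_k[v,v]|\le C\norm v^2$.
\item In $\nabla_y^3W$, only levels with $\sigma_k\ge|\tau|/2$ contribute. Each contributes at most $C|\tau|/\sigma_k$, and these sum to at most $C$.
\end{itemize}
By \eqref{eq:Phi} and the chain rule, the same bounds hold for $W(\Phi(y),\tau)$.

\paragraph{The instance.}
Let $\theta=(x,s)\in\mathbb R^d\times\mathbb R$ and $y=y(\theta)=x/\lambda$. Let $\ell(s)=1+\int_{-\infty}^sa(t+3)\,dt$, so that $0\le\ell'\le1$, and $\ell'=1$ on $[-1,\infty)$. There are three equally likely tasks:
\begin{align*}
\R_1(x,s)&=\kappa\ell(s)-\zeta\lambda^3W(\Phi(y),s/\lambda),\\
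\R_2(x,s)&=\kappa\ell(-s),\\
\R_3(x,s)&=\kappa\sqrt{1+s^2}+\alpha\kappa\zeta\lambda^2G(y).
\end{align*}
The oracles of tasks 2 and 3 are exact. Those of task 1 return the derivatives of $\R_1$ with $f_0$ replaced by $(\xi/p)f_0$ in $W$. They are unbiased.

\paragraph{The assumptions hold.}
For $0\le j\le3$, the $j$th derivative of the $W$ term of $\R_1$ has norm at most $C\zeta\varrho^{3-j}$. In particular $\R_1\ge0$. The $G$ term of $\R_3$ is nonnegative and is at most $C\kappa\zeta$ at the origin. Its first three derivatives have norms at most $C\kappa\zeta\sqrt\alpha$, $C\alpha\kappa\zeta$ and $C\alpha\kappa\zeta/\varrho\le15C\zeta$. So each risk is nonnegative, and its initial value and first three derivatives are at most $C\kappa$. For small $\kappa$ this gives B1$'$, B2, B4 and the bound $V^t$.

The oracle errors are derivatives of
\[
-(\xi/p-1)\,\zeta\lambda^3\,\omega(s/\lambda)f_0(\Phi(x/\lambda)).
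\]
So the gradient and Hessian variances are at most $C\zeta^2\lambda^4/p$ and $C\zeta^2\lambda^2/p$. For $\Cx_2$, take $p=\lambda^2$. For $\Cx_1$, take $p=\lambda^4$ and make the unused Hessian oracle exact. Since $\lambda\le1$, B3 and B5 hold for small $\zeta$.

\paragraph{Verification of (H1).}
We first show that
\begin{equation}\label{eq:map}
\Phi(Z_t(23))\subseteq Z_t(22).
\end{equation}
If $\norm y>23\sigma_K$, then $\nabla G(y)=y/\norm y$, and $\Phi$ moves $y$ by at most $1$. Otherwise $|\langle u_i,y\rangle|<\frac12$ for all $i>t$. Since $G$ does not contain $f_0$, Lemma~\ref{lem:f}(c) lets us compute $G$ near $y$ using $U^{(t)}$. Thus $\nabla G(y)=\nu y+v$ with $v\in\operatorname{span}(u_1,\dots,u_t)$. The coefficient $\nu$ comes from differentiating $P$ and $\chi$, and $0\le\nu\le(1+C\sigma_K)/(20\sigma_K)\le C$. So for $i>t$, the map $\Phi$ multiplies $\langle u_i,y\rangle$ by $1-\alpha^2\kappa\zeta\nu\in[0,1]$. This proves \eqref{eq:map}.

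Now replace $U$ by $U^{(t+\xi)}$. On the open set $Z_t(23)$, Lemma~\ref{lem:f}(c) shows that $G$ is unchanged, and hence so is $\Phi$. By \eqref{eq:map}, the functions $f_k\circ\Phi$ for $k\ge1$ and $\xi f_0\circ\Phi$ are also unchanged there. The same is then true of their derivatives, which gives (H1).

\paragraph{Verification of (H2).}
For a function $\varphi$, write $\varphi^\alpha(\theta)=\varphi(\theta-\alpha\nabla\varphi(\theta))$. Adaptation on task 3 sends $x$ to $\lambda\Phi(y)$. Therefore
\begin{equation}\label{eq:dec}
3\R^{maml}(\theta;\alpha)=S(s)+\alpha\kappa\zeta\lambda^2G(\Phi(y))+E(x,s),
\end{equation}
where, with $\varpi(s)=\kappa\sqrt{1+s^2}$,
\[
S(s)=(\kappa\ell)^\alpha(s)+(\kappa\ell)^\alpha(-s)+\varpi^\alpha(s),
\qquad E(x,s)=\R_1^\alpha(x,s)-(\kappa\ell)^\alpha(s).
\]

The derivative of $(\kappa\ell)^\alpha$ is $\kappa(1-\alpha\kappa\ell''(s))\ell'(s-\alpha\kappa\ell'(s))$. It always lies in $[0,\kappa]$, and it equals $\kappa$ for $s\ge0$. For $s\ge0$ we also have $(\varpi^\alpha)'(s)\ge(1-\alpha\kappa)^2\varpi'(s)\ge\varpi'(s)/4$. Since $S$ is even,
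\begin{equation}\label{eq:S}
|S'(s)|\ge\tfrac\kappa6\min\{|s|,1\}.
\end{equation}

Next we compute $E$. If $|s|\le2\varrho$, then $\partial_s\R_1=\kappa-\zeta\lambda^2\partial_\tau W\in[\kappa/2,3\kappa/2]$. So the adapted value of $s$ lies in $(-1,-2\varrho)$, as does $s-\alpha\kappa$. On that interval the $W$ term vanishes and $\ell$ has slope $1$. Hence, at and near such a point,
\begin{equation}\label{eq:E}
E(x,s)=\alpha\kappa\zeta\lambda^2\,\partial_\tau W(\Phi(y),s/\lambda),
\end{equation}
and $|\partial_sE|\le C\zeta|s|$ by \eqref{eq:W}. If $|s|>2\varrho$, the adapted point is $(x,s')$ with $s'=s-\alpha\kappa\ell'(s)$. Then $E=-\zeta\lambda^3W(\Phi(y),s'/\lambda)$ and $|\partial_sE|\le C\zeta\varrho^2$. In both cases, for small $\zeta$,
\begin{equation}\label{eq:dE}
|\partial_sE|\le C\zeta\min\{|s|,1\}\le\tfrac\kappa{12}\min\{|s|,1\}.
\end{equation}

Let $y\in Z_{T-1}(23)$. If $|s|\ge\lambda$, then \eqref{eq:dec}, \eqref{eq:S} and \eqref{eq:dE}, together with $\alpha\zeta\le\frac13$, give
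\[
3|\partial_s\R^{maml}|\ge\kappa\lambda/12\ge\alpha\kappa\zeta\lambda/4=12\epsilon .
\]
If $|s|<\lambda$, then \eqref{eq:W}, \eqref{eq:dec} and \eqref{eq:E} show that the coarse and fine levels recombine exactly:
\[
3\R^{maml}(\theta;\alpha)=S(s)+\alpha\kappa\zeta\lambda^2f(\Phi(y)).
\]
By \eqref{eq:Phi}, \eqref{eq:map} and Lemma~\ref{lem:f}(b), $3\norm{\nabla_x\R^{maml}}\ge\alpha\kappa\zeta\lambda/4=12\epsilon$. This proves (H2).

\paragraph{Counting the calls.}
By Lemma~\ref{lem:hide}, any algorithm needs more than $T/(32p)>1/(64\alpha\lambda^2p)$ calls in expectation. Since $\lambda$ is a constant multiple of $\epsilon/\alpha$, the choices $p=\lambda^2$ and $p=\lambda^4$ give
\[
\Cx_2(\epsilon,\alpha)=\Omega(\alpha^3\epsilon^{-4}),\qquad\Cx_1(\epsilon,\alpha)=\Omega(\alpha^5\epsilon^{-6}).
\]
In every instance, the dimension $O(T^3/p)$ is polynomial in $1/\epsilon$. Together with \eqref{eq:base}, this proves Theorem~\ref{thm:lower}. \qed

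\end{document}
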